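# Volume fractions of Boolean models without second moments: limit laws, and tests for convex grains

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the empirical volume fractions of the sets covered at least \(k\) times by a stationary, locally finite Boolean model with compact grains, observed in growing convex windows. No regular variation and no second moment is assumed. If the grain volume has an infinite second moment, the errors of all phases reduce to a single compound Poisson variable, which gives necessary and sufficient conditions for their convergence in distribution. For convex grains, we add a chord-length term to the variance estimator of Böhm, Heinrich, & Schmidt. The studentized error of a phase is then asymptotically standard normal if and only if the error is so under some deterministic normalization. We also construct a consistent lower confidence bound which keeps its asymptotic level for every such model with convex grains and is asymptotically exact in the normal case. No consistent upper bound is valid in this generality.

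Key words: Boolean model; frequency of coverage; long-range dependence; chord length; variance estimation; self-normalized sum

## 1 Preliminaries

We first fix the model and the tools to be used; background is given in Hall (1988), Schneider & Weil (2008), and Last & Penrose (2018). Let \(\{X_i\}\) be a stationary Poisson process in \(\mathbb R^d\) with intensity \(\lambda\in(0,\infty)\), marked with independent copies \(M_i\) of a non-empty random compact set \(M_0\). The shifted grains \(K=M_i+X_i\) form a Poisson process \(\Psi\) with intensity measure \(\Lambda\). Our only standing assumption on the model is

\[
\mathbb E|M_0\oplus b(o,1)|<\infty,\qquad \mu=\lambda\,\mathbb E|M_0|>0, \tag{1.1}
\]

where \(|\cdot|\) is Lebesgue measure and \(b(x,R)\) is a ball. The first condition says that a bounded set meets only finitely many grains.

Let \(\Phi(x)\) be the number of grains containing \(x\). For \(k\ge1\), the \(k\)th *phase* is \(\Xi_k=\{x:\Phi(x)\ge k\}\), with indicator function \(\xi_k\). Thus \(\Xi=\Xi_1\) is the Boolean model. Put

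\[
p_k=\mathbb P(\Phi(o)\ge k),\qquad \pi_k=p_k-p_{k+1}=e^{-\mu}\mu^k/k!,\qquad k\ge0 .
\]

The number \(N(x,y)\) of grains containing both \(x\) and \(y\) is Poisson distributed with mean \(\gamma(x-y)\), where \(\gamma(h)=\lambda\mathbb E|M_0\cap(M_0+h)|\). Notice that \(\gamma(h)\to0\) as \(\|h\|\to\infty\), and that \(\int\gamma=\lambda\mathbb E|M_0|^2\).

Write \(D_KH=H(\Psi+\delta_K)-H(\Psi)\). For \(f\ge0\) and square integrable \(H\), the Mecke equation and the Poincaré inequality read

\[
\mathbb E\sum_{K\in\Psi}f(K,\Psi-\delta_K)=\int\mathbb Ef(K,\Psi)\,\Lambda(dK),\qquad
\operatorname{Var}H\le\int\mathbb E(D_KH)^2\,\Lambda(dK). \tag{1.2}
\]

They hold for every Poisson process; see Chapters 4 and 18 of Last & Penrose (2018). The Fock space representation in the latter chapter gives

\[
\operatorname{Cov}_k(h)=\operatorname{Cov}(\xi_k(o),\xi_k(h))=\sum_{j\ge1}\frac{\gamma(h)^j}{j!}\big(\mathbb E\,\Delta^j\mathbb 1_{[k,\infty)}(\Phi(o))\big)^2,
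\]

where \(\Delta\) is the forward difference. Hence, for a constant \(C\),

\[
0\le\operatorname{Cov}_k(h)-\pi_{k-1}^2\gamma(h)\le C\gamma(h)^2. \tag{1.3}
\]

Throughout, \(W_n\) are convex compact windows whose inradii tend to infinity. For every \(R\), the proportion of points \(x\in W_n\) with \(b(x,R)\subset W_n\) then tends to 1. We put

\[
\hat p_{n,k}=\frac{|\Xi_k\cap W_n|}{|W_n|},\qquad \hat p_{n,0}=1,\qquad G_{n,k}=|W_n|(\hat p_{n,k}-p_k).
\]

By (1.3), \(\hat p_{n,k}\to p_k\) in probability. With \(v(K)=|K\cap W_n|\), let

\[
L_n=\sum_{K\in\Psi}v(K)-\mu|W_n|,\qquad
Q_n=\sum_{K\in\Psi}v(K)^2=\int_{W_n}\int_{W_n}N(x,y)\,dx\,dy. \tag{1.4}
\]

For random \(A_n\ge0\), the relation \(Y_n=o_P(A_n)\) means that \(\mathbb P(|Y_n|>\varepsilon A_n)\to0\) for each \(\varepsilon>0\). The symbol \(O_P\) is used accordingly.

## 2 Motivation from image analysis

Suppose that a grayscale image shows \(\Xi_1,\dots,\Xi_k\) in \(W_n\), and that a hypothetical value of \(p_k\) is to be tested. Böhm, Heinrich, & Schmidt (2004) do this with an estimator of the asymptotic covariance matrix whose diagonal entries are

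\[
\hat\Sigma_{n,k}=\frac1{|W_n|}\int_{W_n}\int_{W_n}\mathbb 1(x-y\in V_n)\big(\xi_k(x)\xi_k(y)-\hat p_{n,k}^2\big)\,dx\,dy.
\]

Here \(V_n\) is a ball centered at \(o\). We always assume

\[
|V_n|\to\infty,\qquad |V_n|^2=o(|W_n|), \tag{2.1}
\]

which includes their choice. Their test rests on the following known theorem; see Mase (1982), Hall (1988), and Biermé, Durieu, & Surgailis (2025, Theorem 2). A short proof for our windows is included.

**Proposition 2.1** *If \(\mathbb E|M_0|^2<\infty\), then \(G_{n,k}/\sqrt{|W_n|}\xrightarrow{d}N(0,\sigma_k^2)\), where \(\sigma_k^2=\int\operatorname{Cov}_k\in(0,\infty)\).*

**Proof** Finiteness, positivity and convergence of the variance follow from (1.3). Let \(G^R\) be the version of \(G_{n,k}\) for the grains of diameter at most \(R\). Its cumulants are \(O(|W_n|)\), since the underlying field is bounded and has finite dependence range. So it satisfies the central limit theorem.

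For a grain \(K\) of diameter at most \(R\), the quantity \(|D_K(G_{n,k}-G^R)|\) is bounded by the volume of the part of \(K\cap W_n\) covered by larger grains. For all other \(K\) it is at most \(v(K)\). Thus (1.2) gives

\[
\frac{\operatorname{Var}(G_{n,k}-G^R)}{|W_n|}\le\lambda^2\,\mathbb E|M_0|^2\;\mathbb E[|M_0|;\operatorname{diam}M_0>R]+\lambda\mathbb E[|M_0|^2;\operatorname{diam}M_0>R],
\]

which tends to zero as \(R\to\infty\). \(\square\)

Long fibres or occasional large particles can make \(\mathbb E|M_0|^2\) infinite. Then \(\sigma_k^2=\infty\), which is also outside the scope of the later variance estimators of Pantle, Schmidt, & Spodarev (2010) and Prause & Steland (2018).

Limit theorems in this case have been proved for regularly varying tails. Kaj, Leskelä, Norros, & Schmidt (2007) treat the field \(\Phi\), and Pilipauskaitė & Surgailis (2024) treat functions of \(\Phi\) for homothetic grains. The closest result is Theorem 1 of Biermé, Durieu, & Surgailis (2025). It gives a stable limit for all phases when \(\mathbb P(|M_0|>x)\sim cx^{-\theta}\), \(1<\theta<2\), and the grains satisfy a localization condition. These authors leave open the case of a slowly varying factor in the tail. Subsampling under long memory, as in Bai & Taqqu (2017), presupposes that a limit law exists.

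We make no assumption on the tail. Section 3 reduces the limit problem for arbitrary compact grains to the classical one for \(L_n\). For convex grains, Section 4 shows that the contribution missing from \(\hat\Sigma_{n,k}\) can be read off from the long line segments contained in \(\Xi\). Section 5 determines exactly when the resulting statistic is asymptotically standard normal. It also gives a one-sided test which remains valid, for convex grains, even if there is no limit law.

## 3 Reduction to a compound Poisson sum

In this section the grains are arbitrary compact sets, and \(\mathbb E|M_0|^2=\infty\).

**Theorem 3.1** *If \(\mathbb E|M_0|^2=\infty\), then for each \(k\ge1\),*

\[
G_{n,k}=\pi_{k-1}L_n+o_P\big(|L_n|+\sqrt{Q_n}\big). \tag{3.1}
\]

Reduction to the linear term goes back to Taqqu (1975) for Gaussian sequences and was used for random grains by Pilipauskaitė & Surgailis (2024). Comparing variances is not sufficient here, since the variances may be dominated by grains which are almost never observed. We therefore truncate at many levels simultaneously.

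Let \(\Psi^u\) consist of the grains with \(v(K)\le u\). A superscript \(u\) marks quantities built from \(\Psi^u\). Let \(L(u)\) be the centered sum of \(v\) over \(\Psi^u\), and put

\[
\sigma^2(u)=\int_{v\le u}v^2\,d\Lambda,\qquad r(u)=\int_{v>u}v\,d\Lambda .
\]

For fixed \(\kappa>0\), choose \(a=a_n(\kappa)\) with

\[
\int\min(v^2/a^2,1)\,d\Lambda=\kappa. \tag{3.2}
\]

The integral is continuous in \(a\) and vanishes as \(a\to\infty\). For every \(R\) it is at least

\[
(1-o(1))\,\lambda|W_n|\,\mathbb E[\min(|M_0|^2/a^2,1);\,M_0\subset b(o,R)],
\]

uniformly in \(a\). Hence a solution exists for large \(n\), and \(a\to\infty\). Letting \(R\to\infty\) then yields

\[
a^2/|W_n|\to\infty. \tag{3.3}
\]

The sum of \(\min(v^2/a^2,1)\) over \(\Psi\) has mean \(\kappa\) and variance at most \(\kappa\). It is at least 1 precisely when \(Q_n\ge a^2\). Therefore

\[
\mathbb P(Q_n\ge a^2)\le\kappa,\qquad \mathbb P(Q_n<a^2)\le\frac{\kappa}{(\kappa-1)^2}\quad(\kappa>1). \tag{3.4}
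\]

Let \(U\) be the smallest of the numbers \(u_j=2^ja\), \(j\ge0\), for which \(\Psi^{u_j}=\Psi\).

**Lemma 3.1** *For fixed \(\kappa\), the following statements hold.*

*(a) Let \(Y_n(u)\ge0\) satisfy \(\mathbb EY_n(u)\le\varepsilon\sigma^2(u)+C_\varepsilon|W_n|\) for all large \(n\) and all \(u\ge a\). If this holds for some \(\varepsilon>0\), then \(Y_n(U)=O_P(U^2)\). If it holds for every \(\varepsilon>0\), then \(Y_n(U)=o_P(U^2)\).*

*(b) \(Q_n=O_P(U^2)\) and \(r(U)\le|L_n|+O_P(U)\).*

*(c) If a function \(H_n\) of the grains meeting \(W_n\) satisfies \(0\le D_KH_n\le v(K)\), then \(H_n-\mathbb EH_n=O_P(U+|L_n|)\).*

*(d) If \(\kappa>1\), then \(\mathbb P(U>2\sqrt{Q_n})\le\kappa/(\kappa-1)^2\).*

**Proof** Summing a geometric series gives \(\sum_j\mathbb 1(v\le u_j)v^2/u_j^2\le\frac43\min(v^2/a^2,1)\). Consequently

\[
\mathbb E\frac{Y_n(U)}{U^2}\le\sum_{j\ge0}\frac{\mathbb EY_n(u_j)}{u_j^2}\le\frac43\Big(\varepsilon\kappa+C_\varepsilon\frac{|W_n|}{a^2}\Big),
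\]

and (a) follows from (3.3). For (b), apply (a) to \(Q_n^u\) and \(L(u)^2\), and use \(L_n=L(U)-r(U)\). In (c), we have \(\operatorname{Var}H_n^u\le\sigma^2(u)\) by (1.2), and \(0\le\mathbb EH_n-\mathbb EH_n^u\le r(u)\). So (a) and (b) apply. Finally, either \(U=a\) or \(U<2\max_Kv(K)\), and (3.4) gives (d). \(\square\)

By (d), if an \(o_P\)-estimate in terms of \(U\) holds for every \(\kappa\), we may replace \(U\) in it by \(\sqrt{Q_n}\).

**Proof of Theorem 3.1** Write \(\pi=\pi_{k-1}\) and \(F(u)=|\Xi_k^u\cap W_n|\), where \(u\ge a\). The variable \(\Phi^u(x)\) is Poisson distributed with mean \(\mu-\delta_u(x)\), where

\[
\int_{W_n}\delta_u(x)\,dx=r(u),\qquad 0\le\delta_u(x)\le\tau_n:=\lambda\mathbb E[|M_0|;|M_0|>a]\to0 .
\]

As a function of the mean, the probability that a Poisson variable is at least \(k\) has derivative \(\pi\) at \(\mu\), and its second derivative is bounded by 1. Hence

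\[
\big|\mathbb EF(u)-p_k|W_n|+\pi r(u)\big|\le\tau_nr(u). \tag{3.5}
\]

Put \(A(u)=F(u)-\mathbb EF(u)-\pi L(u)\). For \(v(K)\le u\),

\[
D_KA(u)=\int_{K\cap W_n}\big(\mathbb 1(\Phi^u(x)=k-1)-\pi\big)\,dx .
\]

The mean of the integrand has modulus at most \(\tau_n\). The covariance of its values at \(x\) and \(y\) is at most \(\min\{1,2\gamma(x-y)\}\). Indeed, replacing the common summand \(N^u(x,y)\) in \(\Phi^u(y)\) by an independent copy makes the two values independent, and this changes \(\Phi^u(y)\) with probability at most \(2\gamma(x-y)\).

Choose \(R\) such that \(\gamma\le\varepsilon\) outside \(b(o,R)\). Then

\[
\mathbb E(D_KA(u))^2\le(\tau_n^2+2\varepsilon)v(K)^2+|b(o,R)|\,v(K),
\]

and (1.2) yields

\[
\mathbb EA(u)^2\le(\tau_n^2+2\varepsilon)\sigma^2(u)+\mu|b(o,R)||W_n| .
\]

Thus \(A(U)=o_P(U)\) by Lemma 3.1(a). From (3.5) and Lemma 3.1(b),

\[
|G_{n,k}-\pi L_n|\le|A(U)|+\tau_nr(U)=o_P(U+|L_n|).
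\]

Since \(\kappa\) is arbitrary, (3.1) follows. \(\square\)

**Corollary 3.2** *Let \(\mathbb E|M_0|^2=\infty\) and \(c_n>0\). If any one of the sequences \(L_n/c_n\), \(G_{n,1}/c_n\), \(G_{n,2}/c_n,\dots\) is tight, then \(G_{n,k}-\pi_{k-1}L_n=o_P(c_n)\) for all \(k\). In particular,*

\[
G_{n,k}/c_n\xrightarrow{d}\pi_{k-1}Y\quad\text{if and only if}\quad L_n/c_n\xrightarrow{d}Y,
\]

*and then all phases converge jointly, with the same \(Y\).*

**Proof** In each case, (3.1) implies

\[
|L_n|=O_P(c_n)+o_P(\sqrt{Q_n}). \tag{3.6}
\]

It suffices to show that \(Q_n=O_P(c_n^2)\). By (3.4), this follows if \(a_n(\kappa)=O(c_n)\) for every \(\kappa\in(0,1)\).

Let \(\Psi'\) be an independent Poisson process with intensity measure \(\min(v/a,1)\Lambda\), and let \(S'\) be the sum of \(v\) over \(\Psi'\). The law of \(\Psi+\Psi'\) has a density with second moment \(e^\kappa\) with respect to the law of \(\Psi\). Hence (3.6) also holds for \(\Psi+\Psi'\), where \(L_n\) becomes \(L_n+S'\) and \(\sqrt{Q_n}\) increases by at most \(S'\). Combining the two relations, we get

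\[
S'=O_P(c_n)+o_P(\sqrt{Q_n}).
\]

The sum of \(\min(v/a,1)\) over \(\Psi'\) has mean \(\kappa\) and variance at most \(\kappa\). The Paley–Zygmund inequality, independence and (3.4) therefore give

\[
\mathbb P(S'\ge\kappa a/2,\ Q_n<a^2)\ge\kappa(1-\kappa)/8 .
\]

The last two displays force \(a=O(c_n)\). \(\square\)

Notice that \(L_n\) is infinitely divisible, its Lévy measure being the image of \(\Lambda\) under \(v\) on \((0,\infty)\). The classical criteria (Kallenberg, 2002, Theorem 15.14) thus give necessary and sufficient conditions for convergence of the normalized errors to any prescribed law. In particular, \(L_n/c_n\xrightarrow{d}N(0,1)\) if and only if

\[
\frac1{c_n}\int_{v>\varepsilon c_n}v\,d\Lambda\to0,\qquad
\frac1{c_n^2}\int_{v\le\varepsilon c_n}v^2\,d\Lambda\to1\qquad\text{for all }\varepsilon>0. \tag{3.7}
\]

Under (3.7), we have \(\max_Kv(K)=o_P(c_n)\), and Chebyshev's inequality gives \(Q_n/c_n^2\to1\) in probability.

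## 4 Consistent estimation of the squared scale

From now on, except in Example 2 of Section 6, the grains are convex. Let \([x,y]\) denote the segment from \(x\) to \(y\), and define

\[
J_n=\int_{W_n}\int_{W_n}\mathbb 1\big(x-y\notin V_n,\ [x,y]\subset\Xi\big)\,dx\,dy,
\]

\[
\hat\pi_{n,k-1}=\hat p_{n,k-1}-\hat p_{n,k},\qquad
\hat s_{n,k}^2=\Big|\,|W_n|\hat\Sigma_{n,k}+\hat\pi_{n,k-1}^2J_n\Big|. \tag{4.1}
\]

These quantities are computed from the image without identifying individual grains. For \(k=1\), only the binary image \(\Xi\cap W_n\) is needed.

**Theorem 4.1** *Let the grains be convex.*

*(a) If \(\mathbb E|M_0|^2<\infty\), then \(J_n=o_P(|W_n|)\) and \(\hat s_{n,k}^2/|W_n|\to\sigma_k^2\) in probability.*

*(b) If \(\mathbb E|M_0|^2=\infty\), then \(\hat s_{n,k}^2=\pi_{k-1}^2Q_n+o_P\big(Q_n+|L_n|\sqrt{Q_n}\big)\).*

We use the Blaschke–Petkantschin formula (Schneider & Weil, 2008, Section 7.2). For a suitably normalized invariant measure \(dg\) on lines and \(f\ge0\),

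\[
\iint f(x,y)\,dx\,dy=\int\!\int_g\int_gf(s,t)\|s-t\|^{d-1}\,ds\,dt\,dg .
\]

If \(\ell\) is the length of \(K\cap W_n\cap g\), it follows that

\[
v(K)^2=\frac2{d(d+1)}\int\ell^{d+1}\,dg. \tag{4.2}
\]

Also, \(\int\ell\,dg\) is a constant multiple of \(v(K)\). For separate particles, (4.2) underlies the point-sampled intercepts of Gundersen & Jensen (1985). In our setting, segments covered by chains of overlapping grains have to be controlled. For \(0<u\le\infty\), put

\[
Y_n(u)=\int_{W_n}\int_{W_n}\mathbb 1\big([x,y]\subset\Xi^u,\ N^u(x,y)=0\big)\,dx\,dy .
\]

**Lemma 4.1** *For convex grains there are constants \(C\) and \(C_\varepsilon\), \(\varepsilon>0\), not depending on \(n\) or \(u\), such that*

\[
\mathbb EY_n(u)\le C\sigma^2(u),\qquad \mathbb EY_n(u)\le\varepsilon\sigma^2(u)+C_\varepsilon|W_n| .
\]

**Proof** Let \(\vartheta(t)=\sup_{\|h\|=t}\mathbb P([o,h]\subset\Xi)\). Place \(j\) points with spacing \(t/j\) on such a segment. Grains of diameter less than \(t/j\) cover these points independently. Hence

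\[
\vartheta(t)\le p_1^j+j\lambda\mathbb E[|M_0|;\operatorname{diam}M_0\ge t/j],
\]

so that \(\vartheta(t)\to0\) as \(t\to\infty\).

Fix a line \(g\), and call the intervals \(K\cap W_n\cap g\), \(K\in\Psi^u\), *chords*. For a chord of length \(\ell>0\), consider its union with the other chords of length at most \(\ell\). Let \(e^-\) and \(e^+\) be the distances by which the component containing it extends beyond its two endpoints.

Every component of \(\Xi^u\cap W_n\cap g\) of positive length arises in this way from one of its longest chords. The two points of a pair counted in \(Y_n(u)\) lie in the same component, but not both in that chord. The contribution of \(g\) to \(Y_n(u)\) is therefore at most

\[
\frac2{d(d+1)}\sum_{\text{chords}}\big((\ell+e^-+e^+)^{d+1}-\ell^{d+1}\big).
\]

By the Mecke equation, we may take expectations with one chord fixed and the others generated by \(\Psi^u\). Then

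\[
\mathbb P(e^\pm\ge t)\le\vartheta(t),\qquad \mathbb P(e^\pm\ge2j\ell)\le p_1^j .
\]

For the second bound, use the points at distances \(2\ell,4\ell,\dots,2j\ell\) from the endpoint. No admissible chord contains two of them, so they are covered independently.

Thus \(e^\pm/\ell\) have uniformly geometric tails, and they tend to zero in probability as \(\ell\to\infty\), uniformly in all other parameters. Consequently

\[
\mathbb E\big(1+(e^-+e^+)/\ell\big)^{d+1}-1\le\omega(\ell)
\]

for a bounded function \(\omega\) decreasing to zero. We obtain

\[
\mathbb EY_n(u)\le\frac2{d(d+1)}\int_{v\le u}\int\ell^{d+1}\omega(\ell)\,dg\,\Lambda(dK).
\]

The first assertion follows from (4.2). For the second, choose \(R\) with \(\omega(R)\le\varepsilon\). Chords longer than \(R\) contribute at most \(\varepsilon\sigma^2(u)\). The others contribute at most a constant times \(R^d\int v\,d\Lambda=R^d\mu|W_n|\). \(\square\)

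**Proof of Theorem 4.1** Write \(\pi=\pi_{k-1}\). Call \((x,y)\in W_n^2\) *near* if \(x-y\in V_n\), and *far* otherwise. Let \(Q_n'\) and \(Q_n''\) be the integrals of \(N(x,y)\) over near and far pairs, and let \(H_n\) be the integral of \(\xi_k(x)\xi_k(y)\) over near pairs. Then

\[
0\le D_KH_n\le2|V_n|v(K),\qquad 0\le D_KQ_n'\le|V_n|v(K),\qquad 0\le D_KG_{n,k}\le v(K), \tag{4.3}
\]

\[
\Big|\,|W_n|\hat\Sigma_{n,k}-\iint_{\rm near}\operatorname{Cov}_k(x-y)\,dx\,dy\Big|\le|H_n-\mathbb EH_n|+2|V_n||G_{n,k}|. \tag{4.4}
\]

(a) Here \(\sigma^2(\infty)\le\lambda|W_n|\mathbb E|M_0|^2\). By (1.2), (4.3) and (2.1), the right-hand side of (4.4) is \(o_P(|W_n|)\). Hence \(\hat\Sigma_{n,k}\to\sigma_k^2\) in probability. Lemma 4.1 gives

\[
\int_{W_n}\int_{W_n}\mathbb P([x,y]\subset\Xi)\,dx\,dy\le(1+C)\sigma^2(\infty).
\]

Dividing by \(|W_n|\) and using Fatou's lemma, we see that \(\mathbb P([o,h]\subset\Xi)\) is integrable in \(h\). Therefore \(\mathbb EJ_n=o(|W_n|)\).

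(b) Fix \(\kappa\), and put \(B=U(U+|L_n|)\). Since \(|V_n|=o(a)\), Lemma 3.1(c) and (4.3) show that both \(Q_n'-\mathbb EQ_n'\) and the right-hand side of (4.4) are \(o_P(B)\). In particular, \(\mathbb EQ_n'\le Q_n+o_P(B)=O_P(B)\). Since \(\gamma\) vanishes at infinity, (1.3) yields, for each \(\varepsilon>0\),

\[
\Big|\iint_{\rm near}\operatorname{Cov}_k(x-y)\,dx\,dy-\pi^2\mathbb EQ_n'\Big|\le\varepsilon\,\mathbb EQ_n'+C_\varepsilon|W_n| .
\]

Together with (3.3), this proves

\[
|W_n|\hat\Sigma_{n,k}=\pi^2Q_n'+o_P(B). \tag{4.5}
\]

By convexity, a grain containing \(x\) and \(y\) contains \([x,y]\). Therefore

\[
|J_n^u-(Q_n'')^u|\le Y_n(u)+\iint_{\rm far}N^u(x,y)\big(N^u(x,y)-1\big)\,dx\,dy .
\]

As \(\mathbb EN^u(N^u-1)=(\mathbb EN^u)^2\), the mean of the last integral is at most \(\sigma^2(u)\sup_{h\notin V_n}\gamma(h)\). Lemmas 4.1 and 3.1(a) now give \(J_n=Q_n''+o_P(U^2)\).

Finally, \(\hat\pi_{n,k-1}\to\pi\) in probability and \(Q_n=O_P(U^2)\). Adding (4.5), we get \(\hat s_{n,k}^2=\pi^2Q_n+o_P(B)\). Since \(\kappa\) is arbitrary, (b) follows. \(\square\)

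## 5 Asymptotic tests for volume fractions

Consider the studentized error and the self-normalized sum

\[
Z_{n,k}=\frac{|W_n|(\hat p_{n,k}-p_k)}{\hat s_{n,k}},\qquad T_n=\frac{L_n}{\sqrt{Q_n}} ,
\]

with values in \([-\infty,\infty]\) and \(0/0=0\). If \(\mathbb E|M_0|^2=\infty\), then Theorems 3.1 and 4.1 give

\[
Z_{n,k}=\frac{T_n+o_P(1+|T_n|)}{|1+o_P(1+|T_n|)|^{1/2}} .
\]

So \(Z_{n,k}\) is close to \(T_n\) where \(T_n\) is bounded, and it is large with the same sign where \(|T_n|\) is large. That is,

\[
\arctan Z_{n,k}-\arctan T_n\to0\quad\text{in probability}. \tag{5.1}
\]

The upper tail of \(T_n\) admits a bound which is free of all parameters of the model. Let \(v_i\) be the positive values of \(v(K)\), \(K\in\Psi\). Put \(w_i=v_i/\sqrt{Q_n}\) and \(w^*=\max_iw_i\), with \(w^*=0\) if there are no such values. Let \(\mathcal N\) be a standard normal variable.

**Lemma 5.1** *For all \(n\) and \(z\ge0\),*

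\[
\mathbb P\Big(T_n\ge\min\big\{z+w^*,\sqrt{1+z^2}\big\}\Big)\le\mathbb P(\mathcal N>z).
\]

The proof combines the Mecke equation with a rescaled solution of the equation of Stein (1972). Bounds based on other statistics were proposed for weighted Poisson sums by Fay & Feuer (1997), and for non-negative samples by Gaffke (2005).

**Proof** Put \(\alpha=\mathbb P(\mathcal N>z)\) and \(m=\mu|W_n|\). Define \(f=\min(f_-,f_+)\), where

\[
f_-(x,q)=\alpha\int_0^\infty e^{xs-qs^2/2}\,ds,\qquad
f_+(x,q)=(1-\alpha)\int_0^\infty e^{-xs-qs^2/2}\,ds .
\]

For \(q>0\), the ratio of the first integral to the second is \(\mathbb P(\mathcal N\le x/\sqrt q)/\mathbb P(\mathcal N>x/\sqrt q)\). Thus \(f=f_+\) exactly when \(x/\sqrt q\ge z\). Also, \(f(-m,0)=\alpha/m\).

Let \(0<v\le\sqrt q\). The inequalities \(e^{\pm vs+v^2s^2/2}\ge1\pm vs\) and integration by parts give

\[
\begin{aligned}
f_-(x-v,q-v^2)&\ge f_-(x,q)(1-vx/q)-\alpha v/q,\\
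f_+(x-v,q-v^2)&\ge f_+(x,q)(1-vx/q)+(1-\alpha)v/q .
\end{aligned} \tag{5.2}
\]

Take \(x=L_n\) and \(q=Q_n\). Let \(E\) be the event that \(T_n\ge z\) and \((x-v_i)/\sqrt{q-v_i^2}\ge z\) for every \(i\). We claim that

\[
f(x-v_i,q-v_i^2)\ge f(x,q)(1-v_ix/q)+(\mathbb 1_E-\alpha)v_i/q. \tag{5.3}
\]

On \(E\), this is the second line of (5.2). Outside \(E\), it follows from the two lines together if \(v_ix\le q\), and its right-hand side is negative if \(v_ix>q\).

Multiply (5.3) by \(v_i\) and sum. Since \(\sum v_i=x+m\) and \(\sum v_i^2=q\),

\[
\sum_iv_if(L_n-v_i,Q_n-v_i^2)\ge mf(L_n,Q_n)+\mathbb 1_E-\alpha .
\]

This also holds when the sum is empty. By the Mecke equation, the left-hand side has mean \(m\,\mathbb Ef(L_n,Q_n)\).

This mean is finite. Indeed, \(f\le2/m\) if \(\sum v_i\le m/2\). Otherwise \(f\le2/\sqrt{Q_n}\le4\sqrt\nu/m\), where \(\nu\) is the Poisson number of terms. Hence \(\mathbb P(E)\le\alpha\).

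It remains to check that the event in the lemma is contained in \(E\). It requires \(\nu\ge2\), because \(T_n=-\infty\) if \(\nu=0\), and \(T_n<1=w^*\) if \(\nu=1\). For \(\nu\ge2\), the condition on the \(i\)th term reads \(T_n\ge w_i+z\sqrt{1-w_i^2}\). The right-hand side is at most \(z+w^*\), and by the Cauchy–Schwarz inequality it is at most \(\sqrt{1+z^2}\). \(\square\)

The next result is a counterpart for Boolean models of the theorem of Giné, Götze, & Mason (1997) on Student's statistic.

**Theorem 5.1** *Let the grains be convex and \(k\ge1\). The following statements are equivalent.*

*(i) \(G_{n,k}/c_n'\xrightarrow{d}N(0,1)\) for some constants \(c_n'>0\).*

*(ii) Condition (3.7) holds for some constants \(c_n>0\).*

*(iii) \(Z_{n,k}\xrightarrow{d}N(0,1)\).*

**Proof** If \(\mathbb E|M_0|^2<\infty\), then (i) and (iii) hold by Proposition 2.1 and Theorem 4.1(a). Statement (ii) holds with \(c_n^2=\lambda|W_n|\mathbb E|M_0|^2\).

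Let \(\mathbb E|M_0|^2=\infty\). Corollary 3.2 shows that (i) and (ii) are equivalent. Under (ii), \(T_n\xrightarrow{d}N(0,1)\), so (5.1) gives (iii).

Conversely, assume (iii). Then \(T_n\xrightarrow{d}N(0,1)\) by (5.1). Consider the integrable functional \(H=(L_n)_+^2/Q_n^{3/2}\), with \(H=0\) if \(Q_n=0\). Let \(H^{(i)}\) be its value after deleting \(v_i\), so that \(H^{(i)}\ge(L_n-v_i)_+^2/Q_n^{3/2}\). The Mecke equation gives

\[
\mathbb E(T_n)_+^3=\mathbb E\,L_nH=\mathbb E\sum_iv_i(H-H^{(i)})\le\mathbb E\sum_iw_i\big((T_n)_+^2-(T_n-w_i)_+^2\big).
\]

For \(0\le w\le1\), we have \(t_+^2-(t-w)_+^2\le2wt_+-\frac12w^2\mathbb 1(t\ge\frac12)\). Therefore

\[
\tfrac12\,\mathbb E\big[(w^*)^3;\,T_n\ge\tfrac12\big]\le2\,\mathbb E(T_n)_+-\mathbb E(T_n)_+^3\longrightarrow2\,\mathbb E\mathcal N_+-\mathbb E\mathcal N_+^3=0. \tag{5.4}
\]

The uniform integrability needed here follows from Lemma 5.1.

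Put \(a=a_n(1/2)\) and fix \(\varepsilon\in(0,1]\). Suppose that \(\eta_n=\Lambda(v>\varepsilon a)\) stays bounded away from zero along a subsequence. Fix an integer \(j\ge3/\varepsilon\), and add to \(\Psi\) a sample of \(j\) independent grains from the normalized restriction of \(\Lambda\) to \(\{v>\varepsilon a\}\). The new law has density \(\nu(\nu-1)\cdots(\nu-j+1)/\eta_n^j\), where \(\nu\) now counts the grains in this set. The density has bounded second moment. By (5.4), the event \(\{w^*\ge1/(2j),\,T_n\ge1/2\}\) thus has vanishing probability under the new law as well.

On the other hand, (3.4) and the normal limit show that \(\{Q_n<a^2,\ T_n\ge-1\}\) eventually has probability at least \(1/3\). Let \(s\ge3a\) be the total added volume. On this event, the new values satisfy

\[
T_n\ge\frac{s-a}{s+a}\ge\frac12,\qquad w^*\ge\frac{s/j}{s+a}\ge\frac1{2j},
\]

a contradiction.

Hence \(\Lambda(v>\varepsilon a)\to0\) for every \(\varepsilon>0\). By (3.2) and Chebyshev's inequality, \(Q_n/c_n^2\to1\) in probability with \(c_n^2=a^2/2\). Thus \(L_n/c_n\xrightarrow{d}N(0,1)\), which is (ii). \(\square\)

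Under these conditions, we evaluate \(Z_{n,k}\) at the hypothetical value of \(p_k\) and reject if \(Z_{n,k}^2>\chi^2_{1,1-\alpha}\). This test has asymptotic level \(\alpha\), and the rate of convergence need not be known.

For a one-sided test, even these conditions can be dropped. Let \(\hat v_n\) be the largest volume of a convex subset of \(\Xi\cap W_n\). It is an upper semicontinuous, hence measurable, function of the image. For \(0<\alpha<1/2\), choose \(z\) with \(\mathbb P(\mathcal N>z)=\alpha\), and put

\[
\underline p_{n,k}=\hat p_{n,k}-\frac1{|W_n|}\min\Big\{z\,\hat s_{n,k}+\hat\pi_{n,k-1}\hat v_n,\ \sqrt{1+z^2}\;\hat s_{n,k}\Big\}. \tag{5.5}
\]

**Theorem 5.2** *For every Boolean model with convex grains satisfying (1.1), \(\underline p_{n,k}\to p_k\) in probability, and*

\[
\limsup_{n\to\infty}\mathbb P(\underline p_{n,k}>p_k)\le\alpha .
\]

*If the conditions of Theorem 5.1 hold, then \(\hat v_n=o_P(\hat s_{n,k})\), and this probability converges to \(\alpha\).*

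**Proof** We have \(\hat s_{n,k}^2\le|V_n||W_n|+J_n\), and \(\mathbb EJ_n=o(|W_n|^2)\) because \(\vartheta(t)\to0\). This proves consistency.

A convex subset of \(\Xi\cap W_n\) with volume \(t\) contributes at least \(t^2-|V_n|t\) to \(J_n\). Hence \(\hat v_n\le|V_n|+\sqrt{J_n}\). If \(\mathbb E|M_0|^2<\infty\), this is \(o_P(\sqrt{|W_n|})\), and all assertions follow from Theorems 4.1(a) and 5.1.

Let \(\mathbb E|M_0|^2=\infty\). On \(\{\underline p_{n,k}>p_k\}\) we have \(G_{n,k}>0\). By (3.1), this implies \(T_n\ge-1\) outside an event of vanishing probability. By Lemma 5.1, \(T_n\) is also bounded above in probability. On the event considered, Theorems 3.1 and 4.1 therefore give

\[
G_{n,k}=\pi_{k-1}L_n+o_P(\sqrt{Q_n}),\qquad \hat s_{n,k}=\pi_{k-1}\sqrt{Q_n}\,(1+o_P(1)).
\]

Since each \(K\cap W_n\) is convex, \(\hat v_n\ge\max_iv_i\). Consequently

\[
T_n\ge\min\{z+w^*,\sqrt{1+z^2}\}-o_P(1).
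\]

Apply Lemma 5.1 with any \(z'\in[0,z)\), and let \(z'\uparrow z\). This proves the bound \(\alpha\).

Assume in addition (3.7), and take \(u=c_n\). Then \(\mathbb P(\Psi^u=\Psi)\to1\) and \(\sigma^2(u)\sim c_n^2\). Also \(|W_n|=o(c_n^2)\), by (3.3) and (3.4). For \(j\ge1\), put

\[
R_j=\int_{W_n}\mathbb 1(\Phi^u(x)>j)\sum_{K\in\Psi^u,\;K\ni x}v(K)\,dx .
\]

The Mecke equation gives \(\mathbb ER_j\le p_j\sigma^2(u)\). For every convex \(A\subset\Xi^u\cap W_n\),

\[
|A|^2\le Y_n(u)+\int_A\int_AN^u(x,y)\,dy\,dx\le Y_n(u)+R_j+j|A|\max_iv_i .
\]

Thus, with probability tending to 1,

\[
\hat v_n\le j\max_iv_i+\sqrt{Y_n(u)+R_j}.
\]

Here \(\max_iv_i=o_P(c_n)\), and \(Y_n(u)=o_P(c_n^2)\) by Lemma 4.1. Since \(p_j\to0\), we obtain \(\hat v_n=o_P(c_n)\). As \(\hat s_{n,k}/c_n\to\pi_{k-1}\) in probability, Theorem 5.1 completes the proof. \(\square\)

Hence \(H_0:p_k\le p^0\) can be tested by rejecting when \(\underline p_{n,k}>p^0\). In the opposite direction there is no such procedure, for the reason discovered by Bahadur & Savage (1956).

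**Proposition 5.3** *Let \(\overline p_n\) be statistics of the image in \(W_n\) which converge in probability to \(p_k\) for every Boolean model of balls with bounded radii. Then there is a Boolean model of balls satisfying (1.1) for which \(\liminf_n\mathbb P(\overline p_n\ge p_k)=0\).*

**Proof** Superpose independent layers \(j=0,1,\dots\) of balls with radius \(r_j\) and mean coverage \(2^{-j}\), where \(r_0=1\). The full model has \(\mu=2\). Its volume fraction \(p_k\) is thus known in advance, and it exceeds that of any finite superposition.

Given \(r_0,\dots,r_j\), choose \(n_j\ge j\) so that \(\mathbb P(\overline p_{n_j}\ge p_k)\le2^{-j}\) for these layers alone. Then choose \(r_{j+1}\ge\max(r_j,\operatorname{diam}W_{n_j})\). Layer \(i>j\) meets \(W_{n_j}\) with probability at most \(2^{d-i}\). In the full model, therefore, \(\mathbb P(\overline p_{n_j}\ge p_k)\le(1+2^d)2^{-j}\). \(\square\)

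**Remarks**

1. The levels above are asymptotic for each fixed model. No uniformity over grain distributions is asserted.

2. The tests concern one phase at a time. Since each \(p_k\) is strictly increasing in \(\mu\), one volume fraction determines all the others. When \(\mathbb E|M_0|^2=\infty\), Corollary 3.2 shows that every joint limit under a scalar normalization is concentrated on a line.

3. For \(\alpha=0.05\), the critical value implicit in (5.5) always lies between \(1.645\) and \(1.925\), up to rounding.

## 6 Examples

In both examples, \(W_n=nW\) for a convex body \(W\) with interior points.

**Example 1 (fibres).** Let \(d\ge2\), and suppose that each grain is convex and lies within a fixed distance of some line. The joint law of length and direction is arbitrary, subject to (1.1). Then \(v(K)\le Cn\).

If \(\mathbb E|M_0|^2=\infty\), put \(c_n^2=\int v^2\,d\Lambda\). By (3.2) and (3.3), \(c_n^2/n^d\to\infty\). Hence \(v=o(c_n)\) uniformly, and (3.7) holds. Thus \(Z_{n,k}\xrightarrow{d}N(0,1)\) for *every* such fibre model, however irregular its length distribution may be.

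The term \(J_n\) cannot be omitted. For cylinders of fixed radius whose lengths have a tail of order \(t^{-\theta}\), \(1<\theta<2\), the integral of \(\gamma\) over \(b(o,t)\) is of order \(t^{2-\theta}\). So \(c_n^2\) is of order \(n^{d+2-\theta}\), whereas (2.1) gives \(\mathbb EQ_n'=o(c_n^2)\). By (4.5), the two-sided test studentized with \(|\hat\Sigma_{n,k}|\) alone rejects a true hypothesis with probability tending to 1.

**Example 2 (regularly varying volumes).** Let the grains be compact, and let \(\mathbb P(|M_0|>x)\) vary regularly with index \(-\theta\), \(1<\theta<2\). Choose \(c_n\) with \(\lambda|W_n|\mathbb P(|M_0|>c_n)\to1\), and suppose that

\[
\mathbb E|M_0\setminus b(o,n)|=o(c_nn^{-d}). \tag{6.1}
\]

For pure power tails, this is the localization condition of Biermé, Durieu, & Surgailis (2025). It holds for balls centered at their germs.

Let \(L_n'\) be the centered sum of \(|M_i|\) over the germs \(X_i\in W_n\). Then \(L_n'/c_n\) converges in distribution to the centered stable variable \(Y\) with Lévy measure \(\theta x^{-\theta-1}dx\) on \((0,\infty)\). To compare \(L_n\) with \(L_n'\), split each mark into its parts inside and outside \(b(o,\varepsilon n)\).

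By (6.1), the outer parts contribute \(o(c_n)\) to \(\mathbb E|L_n-L_n'|\). An inner part contributes only if its germ lies within distance \(\varepsilon n\) of \(\partial W_n\), and then by at most \(|M_i|\). Bound the terms of size at most \(c_n\) in \(L^2\) and the others in \(L^1\). Their total contribution is at most \(c_n(\sqrt I+2I)\), where

\[
I=C\varepsilon n^d\,\mathbb E\min\big(|M_0|^2/c_n^2,\ |M_0|/c_n\big)=O(\varepsilon)
\]

by Karamata's theorem. Hence \(L_n-L_n'=o_P(c_n)\), and Corollary 3.2 yields, for every \(r\),

\[
\frac{|W_n|}{c_n}\big(\hat p_{n,1}-p_1,\dots,\hat p_{n,r}-p_r\big)\xrightarrow{d}(\pi_0,\dots,\pi_{r-1})\,Y .
\]

For convex windows, this settles the problem of slowly varying factors mentioned in Section 2. If the grains are convex, the two-sided normal approximation fails here by Theorem 5.1, while the confidence bound of Theorem 5.2 remains valid.
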